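\documentclass[english,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Series Law for the Aggregation Capacity of Decentralized Federated Learning Under Communication Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (D-FL) over a wireless network must add up the clients' models although any packet may be lost. We ask how fast the best protocol can do this, with arbitrary routing, coding and retransmission. We determine the answer up to a universal constant for every homogeneous network of clients, that is, every network whose reciprocal packet success rates look the same from each node. The number of slots per model segment is $\Theta(S)$, where $S$ is the largest sum of inverse cut capacities along a nested sequence of clusters. Thus, cuts at different scales add like resistors in series, whereas the delivery of one model depends only on the smallest cut. The law persists with routing-only nodes, provided that a constant fraction of the nodes are clients and that they do not all lie in one cluster. The converse is information-theoretic and applies to every network. The matching protocol sends each partial sum to a set of neighbors, none of which needs to decode it, because the aggregation itself completes the decoding. The same quantity $S$ determines, up to a constant, the best convergence exponent of any D-FL algorithm on a quadratic task.
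\end{abstract}

\begin{IEEEkeywords}
Decentralized federated learning, erasure network, routing, function computation, capacity.
\end{IEEEkeywords}

\section{Introduction}
In decentralized federated learning (D-FL), clients train local models and average them without a server. In a wireless network, each model is split into many packets, and each packet reaches a random set of neighbors. Li \emph{et al.}~\cite{li} proposed Route-and-Aggregate (R\&A) D-FL for this setting. Every model is routed to every client, possibly through nodes that do not train, and each client averages the segments that arrive. They bounded the resulting error and showed that their bound is smallest on routes of minimum end-to-end packet error rate (PER).

That result selects the routes for one protocol. The question behind it is broader: \emph{given the topology and the link qualities, how quickly can any protocol give the clients the model that error-free centralized learning would compute?}

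For the delivery of a single model, the answer is the minimum cut~\cite{dana,lun}. Aggregation is harder, because a node must choose what to send before it knows who will hear it. A close neighbor may need the sum of a few models, while a distant one needs the sum of a whole region. We show that this conflict has an unavoidable cost. For homogeneous networks, we also show that there is no other cost, up to a constant factor. Our contributions are the following.
\begin{itemize}
\item We prove a converse for every network and every protocol. It charges a separate share of the airtime to each partition in a nested sequence (\textbf{Theorem~\ref{th:converse}}).
\item We construct a protocol in which a set of neighbors acts as one receiver without exchanging any extra packets. Combined with suitable aggregation orders, it meets the converse within a universal constant on every homogeneous network of clients (\textbf{Theorem~\ref{th:series}}). The constant does not depend on the network size, the degrees or the success rates.
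\item We show that the same law governs learning. On a quadratic task, it gives the optimal time to reach a prescribed small error among all algorithms, including those that never compute an exact sum (\textbf{Theorem~\ref{th:learning}}).
\end{itemize}
The results concern long models, and the universal constant is large. For networks far from homogeneous, we give inner and outer bounds but do not prove that they match.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Section~\ref{sec:analysis} presents the results, Section~\ref{sec:examples} evaluates them on specific networks, and Section~\ref{sec:conclusion} concludes.

\textit{Notation:} Logarithms are to base 2. $H$, $h$ and $I$ denote entropy, differential entropy and mutual information, and $H_J=\sum_{j=1}^J1/j$. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering\small
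\caption{Main symbols}\label{tab:notation}
\begin{tabular}{l|p{6.1cm}}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$\mathcal U,n$&Set and number of all nodes\\
$\mathcal V,N,\rho$&Set, number and fraction $N/n$ of clients\\
$\epsilon_{v,w}$&One-hop packet success rate\\
$L,b,T$&Segments per model, bits per packet, slots\\
$\delta_v(B)$&Probability that $v$ is heard outside $B$\\
$\Gamma(B)$&Capacity of the cut leaving $B$\\
$C$&Aggregation capacity\\
$S$&Series resistance\\\hline
\end{tabular}
\end{table}

\section{Related Works}\label{sec:related}
Studies of D-FL over lossy links have analyzed particular rules for missing segments, such as substitution~\cite{ye}, normalization~\cite{li} and reception-aware weighting~\cite{hewa}. Routing has also been optimized jointly with pruning~\cite{he}. These studies do not bound what other protocols could achieve.

For reliable networks, the rate of computing a sum is closely tied to cuts, through duality with multicast and through tree packing~\cite{appu,zhan,kvfunction}. Zhou and Sun~\cite{zhou} recently determined the all-reduce rate of noiseless complete, cyclic and hypercube networks within a factor of two. Aggregation under interference was studied in~\cite{hall}, and sum computation over an erasure multiple-access channel in~\cite{khisti}.

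For wireless erasure networks, the multicast capacity is the minimum cut~\cite{dana,lun}. The closest work to ours is that of Kannan and Viswanath~\cite{kv}. They used feedback codes to turn each lossy broadcast into private reliable links, over which they routed multiple unicasts. Sums can be computed over the same links. However, the conversion can lose a factor logarithmic in the degree even when all links are equally good. Our results show when a loss relative to the minimum cut is real and when it can be removed. To our knowledge, no constant-factor characterization for homogeneous lossy networks has been published.

Several of our tools are borrowed. The feedback code inside \textbf{Lemma~\ref{le:handoff}} is that of~\cite{wang,gatz,mat}, and the telescoping in \textbf{Lemma~\ref{le:budget}} adapts the degraded-receiver converses of those papers. Letting the channel choose the next hop is the idea of opportunistic routing~\cite{exor}. We also use maximum-adjacency orders~\cite{ni} and strong components~\cite{bk}. The new elements are the converse over nested partial sums, decoding through the aggregation, and the construction that makes the two meet.

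\section{System Model and Assumptions}\label{sec:model}
The network has a set $\mathcal U$ of $n$ nodes. A subset $\mathcal V$ of $N=\rho n\ge2$ nodes are clients. The others hold no data, but may forward and combine packets.

\subsection{Channel Model}
As in~\cite{li}, links are reciprocal, transmissions are broadcast, and transmitters use orthogonal channels. In each slot, each node sends one packet of $b$ bits. Node $w$ receives the packet of node $v$ with probability $\epsilon_{v,w}=\epsilon_{w,v}$; otherwise, the packet is erased. The success indicators are independent over ordered pairs and slots. We set $\epsilon_{v,v}=0$, call $\epsilon_{v,w}$ the \emph{weight} of a link, and assume that the links of positive weight connect $\mathcal U$.

Control information is not charged. The nodes know the weights and share random coins. All indicators of a slot are announced \emph{after} that slot.

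For $v\in B\subseteq\mathcal U$, define
\begin{equation}
\delta_v(B)=1-\prod_{w\notin B}(1-\epsilon_{v,w}),\quad
\Gamma(B)=\sum_{v\in B}\delta_v(B).
\end{equation}
Let $\Gamma_{\min}$ be the minimum of $\Gamma(B)$ over nonempty proper subsets $B$. We use one published coding theorem: any node can multicast to all others, with vanishing error probability, at any rate below $\Gamma_{\min}$ packets per slot~\cite{dana,lun}.

\subsection{D-FL Model}
After local training, client $v$ multiplies its model by its aggregation coefficient and quantizes it. The result is $\mathbf x_v\in(\mathbb F_q^K)^L$, a list of $L$ segments of $b=K\log q$ bits each. Every client must output $\sum_{v\in\mathcal V}\mathbf x_v$. If $q$ is a prime large enough to prevent overflow, this is exactly the model that an error-free server would compute from the quantized inputs.

A protocol may send any function of a node's data, the packets it has received, the past indicators and the coins. A rate $R$ is achievable if there are protocols with $L\to\infty$, using $T$ slots with $\liminf L/T\ge R$, whose worst-case error probability tends to zero. The \emph{aggregation capacity} $C$ is the supremum of the achievable rates. Hence, $1/C$ is the optimal number of slots per segment.

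The following assumption is used only where stated.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item The network is \emph{homogeneous}: some group $\mathcal G$ of permutations of $\mathcal U$ preserves all link weights and can map any node to any other. It need not preserve $\mathcal V$.
\item No cluster contains all clients. Here, a \emph{clustering} is a partition of $\mathcal U$ into at least two parts that are permuted by $\mathcal G$, and its parts are called \emph{clusters}.
\end{enumerate}
\end{assumption}

The first condition covers rings, tori, hypercubes, complete graphs, balanced hierarchies and all undirected weighted Cayley graphs. The second holds automatically if $\rho>1/2$.

The singletons form a clustering. In a clustering $\mathcal P$, all clusters have the same size, and all nodes have the same probability of being heard outside their clusters. We write $\Gamma(\mathcal P)$ for the common cut capacity of its clusters. The \emph{series resistance} is
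\begin{equation}\label{eq:S}
S=\max_{\mathcal P_0\prec\cdots\prec\mathcal P_{m-1}}\ \sum_{i=0}^{m-1}\frac1{\Gamma(\mathcal P_i)},
\end{equation}
where the maximum is over sequences of clusterings, each strictly coarser than the preceding one. The singletons show that $S\ge1$.

\section{Capacity and Convergence Analysis Under Imperfect Links}\label{sec:analysis}

\subsection{A Converse for Every Network}
Let $\mathcal P_0\prec\cdots\prec\mathcal P_m=\{\mathcal U\}$ be arbitrary nested partitions. For $i<m$, define
\begin{equation}
\delta_i=\max_{B\in\mathcal P_i}\max_{v\in B}\delta_v(B).
\end{equation}
The \emph{transcript} $Z_i$ consists of all success indicators and all packets that are heard outside the sender's part of $\mathcal P_i$. The first lemma shows that the different levels draw on a single budget.

\begin{lemma}\label{le:budget}
Consider random data and a deterministic protocol with $T$ slots. Let $G_0,\dots,G_m$ be functions of the data, with each $G_{i+1}$ a function of $G_i$. Then
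\begin{equation}\label{eq:budget}
\sum_{i=0}^{m-1}\frac{I(G_i;Z_i\mid G_{i+1})}{\delta_i}\le nbT.
\end{equation}
\end{lemma}
\begin{proof}See \textbf{Appendix~\ref{ap:budget}}.\end{proof}

We apply the lemma to the sums of the data in the parts of $\mathcal P_i$. Let $k_i$ count the parts of $\mathcal P_i$ that contain a client, and suppose $k_0\ge2$. Put
\begin{equation}
\Psi=\frac1n\sum_{i=0}^{m-1}\frac{k_i-k_{i+1}}{\delta_i}.
\end{equation}
To cover inexact methods, we also consider the \emph{quadratic task}. Client $v$ has the loss $F_v(\mathbf w)=\frac12\|\mathbf w-\mathbf x_v\|^2$, where the $\mathbf x_v\in\mathbb R^M$ are independent standard Gaussian vectors. The minimizer of the average loss is $\mathbf w^*=\frac1N\sum_v\mathbf x_v$.

\begin{theo}\label{th:converse}
For every network and every such sequence of partitions,
\begin{equation}
C\le1/\Psi.
\end{equation}
On the quadratic task, the output $\mathbf w_v$ of any client after $T$ slots of any protocol satisfies
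\begin{equation}\label{eq:gauss}
\mathbb E\|\mathbf w_v-\mathbf w^*\|^2\ge\frac{M}{2N^2}\,2^{-2bT/(M\Psi)}.
\end{equation}
\end{theo}
\begin{proof}See \textbf{Appendix~\ref{ap:converse}}.\end{proof}

The proof uses only one client's output. Therefore, the bound also applies to the uplink of centralized learning.

\subsection{Decoding Through the Aggregation}
In our protocol, every node keeps a partial sum for every segment. It starts from the node's own data, or from zero at a routing-only node. Suppose that a partial sum $\mathbf s$ of node $v$ can be written as
\begin{equation}\label{eq:handoff}
\mathbf s={\sum}_r\gamma_rY_r,
\end{equation}
where the coefficients $\gamma_r\in\mathbb F_q$ are public and each packet $Y_r$ has been received by a designated node. Each designated node adds its terms of \eqref{eq:handoff} to its own partial sum, and $v$ replaces $\mathbf s$ by zero. The network-wide total is unchanged, although no receiver needs to learn $\mathbf s$. We call this a \emph{handoff}. If the designated nodes have yet to transmit that segment, their shares create no additional traffic.

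For $d\in(0,1]$ and an integer $j\ge0$, a \emph{target of class $(d,j)$} for node $v$ is a probability vector $\phi$ on $\mathcal U$ with
\begin{equation}\label{eq:target}
\phi_w\le2^j\epsilon_{v,w}/d\quad\text{for all }w.
\end{equation}
For example, take any set of links of $v$ with total weight at least $2^{-j}d$, and let $\phi$ be proportional to their weights. Maxima over $w$ below range over the neighbors of $v$.

\begin{lemma}\label{le:handoff}
Let $\phi^a$ be finitely many targets of class $(d,j)$ for $v$, and let $v$ hold $\alpha_aL$ segments for target $\phi^a$. Put
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\sum_a\alpha_a}{d}+\max_w\frac{\sum_a\alpha_a\phi^a_w}{\epsilon_{v,w}}.
\end{equation}
As $L\to\infty$, node $v$ can hand off every segment to nodes in the support of its target within $(64(j+1)\Lambda+o(1))L$ slots, with probability $1-o(1)$.
\end{lemma}
\begin{proof}See \textbf{Appendix~\ref{ap:handoff}}.\end{proof}

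With plain retransmission, aiming at a fraction $2^{-j}$ of the link weight $d$ costs a factor $2^j$. The lemma reduces this to $O(j+1)$ when different segments use the links evenly.

A \emph{plan} is an ordering of $\mathcal U$ that gives every node $v$ except the first a class and a target $\phi_v$ of that class, supported on earlier nodes. The nodes hand off in reverse order, so the first node ends with the total. Different segments may use different plans. For a finitely supported distribution $\mu$ on plans, let $\chi_v^{d,j}$ indicate that $v$ has class $(d,j)$. The \emph{load} of $v$ is
\begin{align}
\tau_v(\mu)=\sum_{d,j}64(j+1)\bigg(&\frac{\mathbb E_\mu[\chi_v^{d,j}]}{d}\notag\\
&+\max_w\frac{\mathbb E_\mu[\chi_v^{d,j}\phi_{v,w}]}{\epsilon_{v,w}}\bigg).\label{eq:load}
\end{align}

\begin{lemma}\label{le:pipeline}
For every network and every such $\mu$,
\begin{equation}
1/C\le\max_v\tau_v(\mu)+1/\Gamma_{\min}.
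\end{equation}
\end{lemma}
\begin{proof}See \textbf{Appendix~\ref{ap:pipeline}}.\end{proof}

\subsection{The Series Law}
It remains to find plans with small loads. The next lemma shows that, in a homogeneous network, nested clusters are the only obstacle.

\begin{lemma}\label{le:plans}
Under \textbf{Assumption~\ref{as}}-1), some distribution $\mu$ satisfies $\tau_v(\mu)\le532480\,S$ for every $v$. Moreover, $1/\Gamma_{\min}\le13\,S$.
\end{lemma}
\begin{proof}See \textbf{Appendix~\ref{ap:plans}}.\end{proof}

We can now state the main result.

\begin{theo}\label{th:series}
Under \textbf{Assumption~\ref{as}}, with $c=6\cdot10^5$,
\begin{equation}\label{eq:series}
\frac{\rho}{2\lceil\log(2/\rho)\rceil}\,S\ \le\ \frac1C\ \le\ c\,S.
\end{equation}
In particular, $S/2\le1/C\le cS$ when all nodes are clients. The upper bound holds for every set of clients.
\end{theo}
\begin{proof}
The upper bound follows from \textbf{Lemmas~\ref{le:pipeline}} and~\textbf{\ref{le:plans}}.

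For the lower bound, take a sequence attaining \eqref{eq:S}, with cluster sizes $s_i$. Then $s_{i+1}\ge2s_i$ and $\Gamma(\mathcal P_i)=s_i\delta_i$. Let $r=\lceil\log(2/\rho)\rceil$. Keep the levels in a residue class modulo $r$ that contributes at least $S/r$, and append $\{\mathcal U\}$.

At a kept level, $k_i\ge\rho n/s_i$. If level $i+r$ is kept, then $k_{i+r}\le n/(2^rs_i)\le k_i/2$. Otherwise, the next partition is $\{\mathcal U\}$, and $1\le k_i/2$ by \textbf{Assumption~\ref{as}}-2). Thus, each kept level contributes at least $\rho/(2s_i\delta_i)$ to $\Psi$. Hence, $\Psi\ge\rho S/(2r)$, and \textbf{Theorem~\ref{th:converse}} applies.
\end{proof}

The cut-set bound treats the terms of \eqref{eq:S} one at a time. \textbf{Theorem~\ref{th:series}} shows that aggregation pays for their sum.

Exact symmetry is not essential. Suppose that $\epsilon^\circ/\beta\le\epsilon\le\epsilon^\circ$ entrywise, where $\epsilon^\circ$ satisfies \textbf{Assumption~\ref{as}}. Capacity is monotone in the weights, since packets can be discarded at random. Dividing all weights by $\beta$ divides each $\delta_v(B)$ by at most $\beta$. Hence, \eqref{eq:series} holds for $\epsilon$, with $S$ computed from $\epsilon^\circ$ and with $\beta c$ in place of $c$.

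\begin{theo}\label{th:learning}
Under \textbf{Assumption~\ref{as}}, let $0<\xi\le N^{-4}$ and $b\ge3\log(1/\xi)$. For all sufficiently large $M$, the least number of slots in which any protocol achieves $\mathbb E\|\mathbf w_v-\mathbf w^*\|^2\le M\xi$ at all clients on the quadratic task is
\begin{equation}
\Theta\Big(S\cdot\frac Mb\log\frac1\xi\Big),
\end{equation}
with constants that depend only on $\rho$.
\end{theo}
\begin{proof}See \textbf{Appendix~\ref{ap:learning}}.\end{proof}

On this task, gossip, normalization of incomplete sums and additional local training cannot improve the convergence exponent by more than a constant factor.

\section{Analytical Examples}\label{sec:examples}
All nodes are clients in this section.

\subsection{Networks With One Type of Link}
Suppose that $\mathcal G$ can also map any link to any other, as in a ring, square torus, hypercube or complete graph with a common success rate $\epsilon$. Let $\Delta$ be the degree and $\delta=1-(1-\epsilon)^\Delta$. Every clustering is crossed by some link, and hence by all links. A cluster of size $s$ therefore has cut capacity $s\delta$. This gives $1/\delta\le S\le2/\delta$ and
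\begin{equation}
C=\Theta\big(1-(1-\epsilon)^\Delta\big).
\end{equation}
Up to a constant, all $N$ models can be aggregated at the rate at which one node is heard by anyone at all.

Table~\ref{tab:compare} compares architectures on the complete graph with $\epsilon=1/N$. The first row holds because a client receives fewer than one packet per slot on average. The second holds because every hop takes $N$ attempts on average. The third holds because the total private rate of a node is at most $1/H_{N-1}$, even with feedback~\cite{wang,gatz}.

\begin{table}[t]
\centering\small
\caption{Slots per exactly aggregated segment, complete graph with $\epsilon=1/N$}\label{tab:compare}
\begin{tabular}{p{5.9cm}|c}
\hline
\textbf{Architecture}&\textbf{Slots}\\\hline
Every model delivered to every client&$\Omega(N)$\\
Sums along fixed routes, with retransmission&$\Omega(N)$\\
Sums over coded private links&$\Omega(\log N)$\\
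Protocol of Section~\ref{sec:analysis}&$\Theta(1)$\\\hline
\end{tabular}
\end{table}

\subsection{Networks With Links at Many Scales}
Consider a hypercube with $N=2^m$ nodes, whose links in dimension $l$ have weight $\epsilon_l$, where $\epsilon_1\ge\dots\ge\epsilon_m>0$. Let $\mathcal G$ be the translations of $\mathbb F_2^m$. A clustering consists of the cosets of a subspace. A subspace of dimension $i$ contains at most $i$ unit vectors, so the maximum in \eqref{eq:S} is attained by subcubes:
\begin{equation}
S=\sum_{i=0}^{m-1}\frac{2^{-i}}{1-\prod_{l>i}(1-\epsilon_l)}.
\end{equation}
For $\epsilon_l=\theta^{-l}$ with fixed $\theta>1$, we obtain
\begin{equation}
C=\begin{cases}
\Theta(1),&\theta<2,\\
\Theta(1/\log N),&\theta=2,\\
\Theta(N^{1-\log\theta}),&\theta>2.
\end{cases}
\end{equation}
At $\theta=2$, every cut has weight at least $1/2$. Indeed, for some $i$ it separates the two halves of a subcube in the first $i+1$ dimensions, and these are joined by weight $2^i\epsilon_{i+1}$. Thus, one model can be multicast at a constant rate, while $C\le2/\log N$.

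A ring with a constant success rate also has cuts of constant capacity at all scales, but it suffers no such loss. In the ring, two nodes carry the cut around an arc. In this hypercube, every node carries a small share of the cut at every scale.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to a constant factor, how fast models can be aggregated over a homogeneous lossy broadcast network. The optimal time is a sum of inverse cut capacities over nested clusters, and the same sum governs optimal convergence on a quadratic task. It is achieved by routing partial sums to sets of nodes and letting the aggregation decode them. A constant-factor characterization for arbitrary networks remains open, as does the case of a vanishing fraction of clients. Smaller constants and shorter codes would be needed for practical use.

\appendix

\subsection{Proof of \textbf{Lemma~\ref{le:budget}}}\label{ap:budget}
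Number the $nT$ transmissions by slot, and by sender within a slot. Let $X_r$ be the $r$-th packet and $E_r$ its vector of success indicators. The $r$-th entry of $Z_i$ consists of $E_r$, together with $X_r$ if the packet is heard outside its sender's part. Write $Z_i^{<r}$ for the preceding entries.

The vector $E_r$ is independent of the data, $X_r$ and $Z_i^{<r}$ jointly. It reveals $X_r$ with probability at most $\delta_i$. By the chain rule,
\begin{equation}\label{eq:chain}
I(G_i;Z_i\mid G_{i+1})\le\delta_i\sum_rI(G_i;X_r\mid Z_i^{<r},G_{i+1}).
\end{equation}
Let $a_{r,i}=H(X_r\mid Z_i^{<r},G_i)$. Since $G_{i+1}$ is a function of $G_i$ and $Z_{i+1}^{<r}$ is a function of $Z_i^{<r}$,
\begin{align}
&I(G_i;X_r\mid Z_i^{<r},G_{i+1})\notag\\
&\quad=H(X_r\mid Z_i^{<r},G_{i+1})-a_{r,i}\le a_{r,i+1}-a_{r,i}.
\end{align}
Divide \eqref{eq:chain} by $\delta_i$ and sum over $i$. For each $r$, the sum telescopes to at most $a_{r,m}\le b$. This proves \eqref{eq:budget}.

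\subsection{Proof of \textbf{Theorem~\ref{th:converse}}}\label{ap:converse}
Take independent uniform data for the first claim and Gaussian data for the second. Fix a client $o$, and fix the coins so that its average error does not increase. Let $\boldsymbol\sigma_B$ be the sum of the data in $B$, and let $G_i=(\boldsymbol\sigma_B)_{B\in\mathcal P_i}$.

\subsubsection{Conditional independence}
Fix the indicators. Every packet that a part $B\in\mathcal P_i$ hears from outside is recorded in $Z_i$. By induction over the slots, everything that its nodes send or output is a function of the data in $B$ and the earlier recorded packets. Hence, $Z_i$ takes a given value exactly when the data of each part reproduce the recorded packets of that part. This is a product event, so the data of different parts are independent given $Z_i$.

Now suppose $o\notin B$. From the estimate of the total at $o$, subtract all data outside $B$. The result estimates $\boldsymbol\sigma_B$ with the same error, using only $Z_i$ and data outside $B$. By conditional independence, the outside data do not help. In the finite-field case, Fano's inequality with error probability $P_e$ gives
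\begin{equation}\label{eq:fano}
H(\boldsymbol\sigma_B\mid Z_i)\le1+P_ebL.
\end{equation}
In the Gaussian case, let $D=N^2\mathbb E\|\mathbf w_o-\mathbf w^*\|^2/M$. The maximum-entropy bound gives
\begin{equation}\label{eq:maxent}
h(\boldsymbol\sigma_B\mid Z_i)\le\tfrac M2\log(2\pi eD).
\end{equation}

\subsubsection{Counting the new sums}
In each part of $\mathcal P_{i+1}$ that contains a client, omit one subpart that contains a client, choosing the subpart of $o$ where possible. Let $\mathcal F_i$ be the remaining parts of $\mathcal P_i$ that contain clients. Then $|\mathcal F_i|=k_i-k_{i+1}$, and no member contains $o$.

In the finite-field case, the sums $\boldsymbol\sigma_B$, $B\in\mathcal F_i$, are jointly uniform given $G_{i+1}$. By \eqref{eq:fano},
\begin{equation}
I(G_i;Z_i\mid G_{i+1})\ge|\mathcal F_i|\big((1-P_e)bL-1\big).
\end{equation}
\textbf{Lemma~\ref{le:budget}} yields $\Psi((1-P_e)bL-1)\le bT$. Hence, $C\le1/\Psi$.

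In the Gaussian case, let $B\in\mathcal F_i$ contain $s$ clients, and let the omitted subpart of its parent contain $s'$. Given $G_{i+1}$ and the other sums in $\mathcal F_i$, the coordinates of $\boldsymbol\sigma_B$ are independent Gaussians of variance $ss'/(s+s')\ge1/2$. The chain rule and \eqref{eq:maxent} give
\begin{equation}
I(G_i;Z_i\mid G_{i+1})\ge|\mathcal F_i|\,\tfrac M2\log\tfrac1{2D}.
\end{equation}
\textbf{Lemma~\ref{le:budget}} yields $\Psi\frac M2\log\frac1{2D}\le bT$, which is \eqref{eq:gauss}.

\subsection{Proof of \textbf{Lemma~\ref{le:handoff}}}\label{ap:handoff}
Write $J=2^j$, $p=d/J$ and $\epsilon_w=\epsilon_{v,w}$, and assume $\Lambda>0$. By \eqref{eq:target}, $p\phi^a_w\le\epsilon_w$.

\subsubsection{Forming batches}
A random batch has $J$ positions. Each position independently receives label $a$ with probability $\alpha_a/(4d\Lambda)$ and is otherwise empty. These probabilities sum to at most $1/4$. A position with label $a$ requests weight $p\phi^a_w$ from each neighbor $w$. By \eqref{eq:Lambda}, the expected total request at $w$ is at most $\epsilon_w/4$.

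A position keeps its request at $w$ if the other positions together request at most $\epsilon_w$ there. Given its label, this has probability at least $3/4$, by Markov's inequality. Its expected lost weight is thus at most $p/4$. With probability at least $1/2$, it keeps total weight at least $p/2$; we then call it \emph{served}.

The kept requests at $w$ total at most $2\epsilon_w$. Discard the unserved positions, and scale the kept requests of each served position to total exactly $p/4$. The resulting totals $y_w$ satisfy $y_w\le\epsilon_w$ and $\sum_wy_w\le1/4$.

On average, a batch has at least $J\alpha_a/(8d\Lambda)=\alpha_a/(8p\Lambda)$ served positions with label $a$. There are finitely many batch patterns. Take $8p\Lambda L+O(1)$ batches, with each pattern in its expected proportion. Every segment can then occupy its own served position with the right label. Fill the spare positions with zeros.

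\subsubsection{Assigning packets to positions}
Fix a pattern with $1\le J'\le J$ served positions. After each transmission, scan the neighbors in a fixed order. If no neighbor has been designated yet and $w$ heard the packet, designate $w$ with probability
\begin{equation}
\frac{y_w/2}{\epsilon_w\big(1-\sum_{w'<w}y_{w'}/2\big)}\le1.
\end{equation}
By induction, $w$ is designated with probability exactly $y_w/2$. Assign the packet to a served position in proportion to the scaled requests at $w$.

Each slot is now assigned to at most one position, and to each position with probability $p/8$, independently over slots. Every packet assigned to a position is held by a node in the support of its target. It therefore suffices to make each position's segments linear combinations of the packets assigned to it.

\subsubsection{Coding}
We use the code of~\cite{mat}. Suppose the pattern occurs $\ell$ times, so that each position has $\ell$ segments. In phase $t=1,\dots,J'$, each set $A$ of $t$ positions has $n_t$ packets that $v$ knows and all members of $A$ need. Initially, these are the segments, and $n_1=\ell$.

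For each $A$, node $v$ sends uniformly random linear combinations of these packets until every position has been assigned $\lceil n_t/(J'-t+1)+\sqrt\ell\,\rceil$ of them. Any excess is ignored. With probability $1-o(1)$, the list of a member of $A$, together with the lists of the $J'-t$ positions outside $A$, has rank $n_t$.

For a set $A'$ of $t+1$ positions and $a\in A'$, let $Y_a$ be the list assigned to $a$ during the transmission for $A'\setminus\{a\}$. Fix $a_0\in A'$. The $t$ lists $Y_a-Y_{a_0}$, $a\ne a_0$, form the packets of $A'$ in phase $t+1$. From them and its own list, any member of $A'$ obtains all $t+1$ lists.

In phase $J'$, every position can solve directly. Backward induction shows that its segments are linear combinations of its assigned packets. The coefficients depend only on the coins and indicators. Only $v$ transmits, so the nodes behind a position never have to pool their packets.

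Let $N_t=\binom{J'}tn_t$. Up to $o(\ell)$ terms,
\begin{equation}
N_{t+1}=N_t\,\frac{J'-t}{J'-t+1}\cdot\frac t{t+1},\qquad N_1=J'\ell,
\end{equation}
so $N_t=\ell(J'-t+1)/t$. By the law of large numbers, phase $t$ takes $8N_t/(p(J'-t+1))=8\ell/(pt)$ slots, up to $o(\ell)$. The cost is thus at most $8H_J/p+o(1)$ slots per batch. Multiplying by the number of batches and using $H_J\le j+1$ proves the lemma.

\subsection{Proof of \textbf{Lemma~\ref{le:pipeline}}}\label{ap:pipeline}
Divide the segments into $Q$ generations of $L_0$ segments. In each generation, assign a fraction $\mu(\pi)$ to plan $\pi$. The node in position $r\ge2$ of $\pi$ hands off the corresponding segments of generation $g$ in epoch $g+n-r$. All nodes later in the ordering have done so in earlier epochs, and all nodes in its target have yet to do so.

In each epoch, the nodes work simultaneously. Each applies \textbf{Lemma~\ref{le:handoff}} to its classes in turn, padding with zeros when necessary. An epoch takes $(\max_v\tau_v(\mu)+o(1))L_0$ slots.

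Handoffs preserve the total of the partial sums. After $Q+n-2$ epochs, the first node of each plan therefore holds the totals of that plan's segments. These nodes multicast their totals in turn, which takes $(1/\Gamma_{\min}+o(1))QL_0$ slots. Let $L_0\to\infty$ and then $Q\to\infty$.

\subsection{Proof of \textbf{Lemma~\ref{le:plans}}}\label{ap:plans}
A weighted graph is \emph{$\kappa$-connected} if all its cuts have weight at least $\kappa>0$. We first record a property of maximum-adjacency orders.

\begin{lemma}\label{le:order}
A $\kappa$-connected graph with $k$ vertices has an ordering, starting at any prescribed vertex, with the following properties. Every vertex after the first has positive weight to its predecessors. For every $x>0$, this weight is below $x$ for at most $2kx/\kappa$ of these vertices.
\end{lemma}
\begin{proof}
Repeatedly append a vertex of maximum weight to those already chosen. Connectivity makes this weight positive. Suppose that it is below $x$ at $t\ge1$ steps. Cut the ordering just before these steps, obtaining $t+1$ intervals. By the greedy rule, every vertex has weight below $x$ to the intervals preceding its own. The total weight between intervals is therefore at most $kx$. By connectivity, it is at least $(t+1)\kappa/2$.
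\end{proof}

\subsubsection{Link prices}
Let $\epsilon_{\min}$ be the smallest positive weight. Allow only classes $(d,j)$ with $d$ a power of $1/2$ in $[\epsilon_{\min}/2,1]$ and $2^j\le2n/\epsilon_{\min}$. Allow only targets proportional to the weights of some set of links. The resulting set of plans is finite and closed under $\mathcal G$.

A \emph{price system} $z$ gives, for each node $v$ and class $(d,j)$, a probability vector $z_v^{d,j}$ on the neighbors of $v$. The cost of a plan is
\begin{equation}\label{eq:cost}
\sum_v64(j_v+1)\bigg(\frac1{d_v}+\sum_w\frac{z^{d_v,j_v}_{v,w}\phi_{v,w}}{\epsilon_{v,w}}\bigg),
\end{equation}
summed over all nodes but the first, where $(d_v,j_v)$ is the class of $v$. Let $f(\mu,z)$ be the expected cost. It is affine in each argument, and $\sum_v\tau_v(\mu)=\max_zf(\mu,z)$.

We shall show that every $\mathcal G$-invariant $z$ admits a plan of cost at most $532480\,nS$. This suffices for the following reason. If either argument of $f$ is invariant, averaging the other over $\mathcal G$ leaves $f$ unchanged. The minimax theorem, applied to the invariant $\mu$ and $z$, then gives an invariant $\mu$ with $\sum_v\tau_v(\mu)\le532480\,nS$. By homogeneity, its $n$ loads are equal.

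\subsubsection{Building clusters from the prices}
Fix an invariant $z$, and let $\mathcal P_0$ be the singletons. Suppose that the clustering $\mathcal P_i$ has been built, with cluster size $s_i$. Every node has the same total weight $D_i>0$ to other clusters. Let $d_i$ be the largest power of $1/2$ not exceeding $\min\{1,D_i\}$. Then
\begin{equation}\label{eq:gammad}
\Gamma(\mathcal P_i)\le s_i\min\{1,D_i\}\le2s_id_i.
\end{equation}
Call an ordered pair $(v,w)$ \emph{expensive} if, for some $j$,
\begin{equation}\label{eq:expensive}
z_{v,w}^{d_i,j}>4(j+1)(j+2)\,\epsilon_{v,w}/d_i.
\end{equation}
The expensive pairs leaving a node have total weight at most
\begin{equation}
\sum_{j\ge0}\frac{d_i}{4(j+1)(j+2)}=\frac{d_i}4.
\end{equation}
By invariance, all nodes have the same incoming expensive weight. By double counting, it is also at most $d_i/4$.

Call a link \emph{cheap} if neither of its directions is expensive. Each node has cheap links of total weight at least $D_i-d_i/2\ge d_i/2$ to other clusters. Form a graph $\mathcal H_i$ whose vertices are the clusters and whose weights are the totals of the cheap links between them. Its total weight is at least
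\begin{equation}
nd_i/4=\kappa_i|\mathcal P_i|,\qquad\text{where }\kappa_i=s_id_i/4.
\end{equation}

The graph $\mathcal H_i$ has a $\kappa_i$-connected induced subgraph with at least two vertices. Otherwise, repeated splitting along cuts of weight below $\kappa_i$ would show that its total weight is below $\kappa_i(|\mathcal P_i|-1)$. The union of two intersecting $\kappa_i$-connected vertex sets is $\kappa_i$-connected, so the maximal ones are disjoint.

Since $\mathcal G$ preserves $\mathcal H_i$ and can map any cluster to any other, these maximal sets cover all clusters, and each contains at least two. Merging each of them gives a strictly coarser invariant partition $\mathcal P_{i+1}$. Continue until $\mathcal P_m=\{\mathcal U\}$.

\subsubsection{Building the plan}
Choose any node as the leader of $\mathcal U$, and proceed downward. Let $A\in\mathcal P_{i+1}$ have a leader. Order its subclusters by \textbf{Lemma~\ref{le:order}}, applied to their induced subgraph of $\mathcal H_i$. Start with the subcluster that contains the leader; it inherits that leader.

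Every other subcluster $B$ has cheap weight $\eta_B>0$ to the earlier subclusters of $A$. Let $j\ge0$ be the least integer with $\eta_B\ge s_id_i2^{-j}$. Some node of $B$ carries at least $d_i2^{-j}$ of this weight. Make it the leader of $B$. Give it class $(d_i,j)$ and a target proportional to its cheap links to those earlier subclusters. This target satisfies \eqref{eq:target}, and the class is allowed because $D_i,\eta_B\ge\epsilon_{\min}$.

Order all nodes lexicographically according to these nested orders. Every node except the first becomes a new leader exactly once, and its target precedes it. We have therefore constructed a plan.

\subsubsection{Bounding the cost}
At level $i$, an index $j\ge1$ requires $\eta_B<s_id_i2^{1-j}$. By \textbf{Lemma~\ref{le:order}}, at most $16\cdot2^{-j}|\mathcal P_i|$ new leaders have index $j$. This also holds for $j=0$. Their targets use only cheap links, so by \eqref{eq:expensive} each contributes at most
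\begin{equation}
64(j+1)\big(1+4(j+1)(j+2)\big)/d_i
\end{equation}
to \eqref{eq:cost}. Since
\begin{equation}
\sum_{j\ge0}2^{-j}(j+1)\big(1+4(j+1)(j+2)\big)=260,
\end{equation}
level $i$ costs at most
\begin{equation}
\frac{64\cdot16\cdot260\,n}{s_id_i}\le\frac{532480\,n}{\Gamma(\mathcal P_i)},
\end{equation}
by \eqref{eq:gammad}. The clusterings $\mathcal P_0,\dots,\mathcal P_{m-1}$ are admissible in \eqref{eq:S}. The total cost is therefore at most $532480\,nS$.

\subsubsection{Bounding the minimum cut}
Use the partitions built from any invariant price system. Given a nonempty proper set $B$, take the least $i$ such that $B$ is not a union of parts of $\mathcal P_{i+1}$. Then $B$ is a union of parts of $\mathcal P_i$ and splits a $\kappa_i$-connected set of them. By \eqref{eq:gammad}, the weight $W$ leaving $B$ satisfies
\begin{equation}
W\ge\kappa_i\ge\Gamma(\mathcal P_i)/8\ge1/(8S).
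\end{equation}
Applying $1-e^{-x}\ge(1-1/e)\min\{1,x\}$ at each node of $B$ gives
\begin{equation}
\Gamma(B)\ge(1-1/e)\min\{1,W\}\ge1/(13S).
\end{equation}

\subsection{Proof of \textbf{Theorem~\ref{th:learning}}}\label{ap:learning}
Since $\xi\le N^{-4}$ and $N\ge2$, we have $1/(2N^2\xi)\ge\xi^{-1/4}$. Thus, \eqref{eq:gauss} requires $T\ge M\Psi\log(1/\xi)/(8b)$. The proof of \textbf{Theorem~\ref{th:series}} supplies partitions with $\Psi\ge\rho S/(2\lceil\log(2/\rho)\rceil)$. This proves the lower bound.

For the upper bound, replace each coordinate of magnitude above $1/\xi$ by zero. Round the others toward zero to multiples of $\xi$. A standard Gaussian variable has fourth moment 3, so the mean squared error per coordinate is at most $\xi^2+3\xi^2\le\xi/4$. By convexity, the same bound holds for the average over the clients.

In units of $\xi$, each coordinate sum is an integer of magnitude at most $N\xi^{-2}$. Choose a prime $q$ with
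\begin{equation}
2N\xi^{-2}<q\le4N\xi^{-2}\le\xi^{-3}.
\end{equation}
The sums are determined by their residues modulo $q$. A packet holds $\lfloor b/\log q\rfloor\ge b/(2\log q)$ residues, so a model has $O(M\log(1/\xi)/b)$ segments. By \textbf{Theorem~\ref{th:series}}, they can be aggregated in $O(SM\log(1/\xi)/b)$ slots.

As $M\to\infty$, the failure probability tends to zero uniformly over the inputs, and the output coordinates are bounded. Failures therefore add only $o(M)$ to the expected squared error, which is at most $M\xi$ for large $M$.

\end{document}
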